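# Dating a threshold crossing: Sharp limits for monitoring a fractionally integrated contact rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how precisely one can date the first day on which a latent contact rate exceeds a threshold. As in Hartl (2021), the log contact rate is fractionally integrated of order $d$ and observed in white noise. Shocks are Gaussian, parameters are known, and the noise variance is at least the shock variance. For $1/2<d<3/2$, the smallest possible probability of missing the date by more than $k$ days is of exact order $(h/k)^{d-1/2}$, where $h$ is a bandwidth set by the noise level. This holds for all $k$ between $h$ and a fixed fraction of the typical crossing time. The lower bound covers every estimator, including nonlinear ones that use the infinite future. The fractional filter attains it in real time, for all such $k$ at once, so that hindsight improves on the filter by at most a constant factor. As the threshold grows, the mean dating error of every method diverges. For $d\ge 3/2$, in contrast, the filter finds the exact day with probability tending to one.

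**Keywords.** Filtering, first-passage time, long memory, lower bounds, unobserved components.

**JEL-Classification.** C13, C18, C22.

## 1 Introduction

A rule that ties containment measures to the reproduction rate needs an estimate of a date, namely the first day on which that rate exceeds a critical value. Hartl (2021) models the log contact rate of an epidemic as a latent, fractionally integrated process and estimates it by the fractional filter. An alarm is raised when the implied reproduction rate passes 1.2. In four countries, the real-time alarm falls within two days of the date obtained from the full sample. Both dates are estimates, however. It remains to be seen how far they can be from the true date, and whether another method could do better.

The accuracy of the filtered level does not settle this. The contact rate may come close to the threshold, turn around, and return months later. If the data cannot tell whether the first approach was a crossing, a small error in the level becomes a large error in the date.

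The problem of tracking a stopping time through noisy observations was formulated by Niesen and Tchamkerten (2009). The closest results are those of Burnashev and Tchamkerten (2012a,b), who consider a Gaussian random walk observed with a delay or with noise that is itself a random walk. They find asymptotically optimal rules under positive drift. Without drift, they show that such noise makes all moments of the dating error of order at least $1/2$ infinite. The contact rate model differs in two respects: its noise does not accumulate, and its signal is not Markov unless $d=1$.

This paper derives the optimal tail of the dating error in the Gaussian version of that model, with known parameters and noise at least as large as the shocks. For $1/2<d<3/2$, which contains all four point estimates in Hartl (2021), every estimator misses the date by more than $k$ days with probability at least of order $(h/k)^{d-1/2}$. Here $h$ is the bandwidth of the filter, and $k$ ranges from $h$ to a fixed fraction of the typical crossing time. Thresholding the fractional filter achieves this order at any reporting lag. The two bounds differ by a factor that depends only on $d$. The value $d=3/2$ is critical: from there on, the crossing of a distant threshold can be dated to the day.

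Methodologically, the difficulty is to control the path conditional on the date of its maximum. This event is rare, and bounds based only on its probability lose logarithmic factors. Related questions arise for persistence probabilities, see Molchan (1999) and Aurzada, Guillotin-Plantard and Pène (2018). The idea of counting records against the expected maximum is taken from the latter. For fractional Brownian motion, sharp persistence asymptotics have recently been obtained by Mönch (2026), in the rough case, and in the preprint arXiv:2612.33510. The former also splits a conditioned path into its mean and a sub-Gaussian remainder, and the latter also uses logarithmic derivatives with respect to a barrier. The dating problem requires control of a type II process on both sides of its maximum, jointly with the errors of a filter. Lemma A.2 provides this for all $1/2<d<3/2$ by a weighted energy estimate across time scales.

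Section 2 sets up the dating problem and section 3 presents the bounds. Section 4 relates them to the empirical estimates, and section 5 concludes. The appendices contain the proofs.

## 2 The dating problem in the fractional unobserved components model

Let the log contact rate be $\log\beta_t=\mu+\sigma_\eta x_t$. It is measured with seasonal effects and an error of standard deviation $\sigma_u$. Removing the deterministic terms and dividing by $\sigma_\eta$ gives

$$
y_t=x_t+u_t,\qquad x_t=\Delta_+^{-d}\eta_t=\sum_{i=0}^{t-1}b_i\eta_{t-i},\qquad \sum_{i\ge0}b_iz^i=(1-z)^{-d},\qquad t\ge1. \tag{1}
$$

Set $x_t=y_t=0$ for $t\le0$ and $b_i=0$ for $i<0$, and write $\sigma=\sigma_u/\sigma_\eta$.

**Assumption 1 (Gaussian shocks).** The variables $\eta_t\sim N(0,1)$ and $u_t\sim N(0,\sigma^2)$ are mutually independent. All model parameters are known.

**Assumption 2 (Persistence and noise).** $1/2<d<3/2$ and $\sigma\ge1$.

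Gaussian shocks satisfy the assumptions of Hartl (2021), and knowledge of the parameters can only help an estimator. The lower bound below therefore also limits what can be guaranteed in that more general setting. Define

$$
H=d-\tfrac12,\qquad h=\lceil\sigma^{1/d}\rceil,\qquad s=h^H .
$$

Over $h$ days the signal moves by about $s$, which is also the size of the noise in an $h$-day average. Under assumption 2,

$$
\sigma/\sqrt h\le s\le 2^d\sigma/\sqrt h. \tag{2}
$$

With a constant removal rate, a threshold for the reproduction rate above its initial value corresponds to a threshold $a>0$ for $x_t$. The date of interest is

$$
\tau_a=\min\{t\ge1:x_t\ge a\}.
$$

It is almost surely finite (lemma A.4), and its natural scale is $a^{1/H}$. An *estimator* $\hat\tau$ is any measurable function of the entire sequence $y_1,y_2,\dots$

The fractional filter computes $x_{t|n}=\mathrm E(x_t\mid y_1,\dots,y_n)$. For a reporting lag $\ell\in\{0,1,2,\dots\}$, it yields the rule

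$$
\hat\tau_a^{\ell}=\min\{t\ge1:x_{t|t+\ell}\ge a\}. \tag{3}
$$

For $\ell=0$ this is a stopping time. For $\ell=3$ it is the rule of Hartl (2021, section 4.3) with known parameters. As a benchmark, let $\bar\tau_a$ be the first date on which $\bar x_t=h^{-1}\sum_{i=0}^{h-1}y_{t-i}$ reaches $a$.

Unless indicated otherwise, the positive constants $c,C$ and those implied by $\lesssim,\gtrsim,\asymp$ depend only on $d$.

## 3 Lower bound, attainment and exact dating

Large dating errors come from records that stand for a long time. Let

$$
A_{t,k}=\{x_t\ge x_j\text{ for all }0\le j\le t+k\}
$$

be the event that $x_t$ is a record and remains unbroken for $k$ days. The following lemma counts these records.

**Lemma 3.1 (Lasting records).** *Under assumptions 1 and 2 there is an $\varepsilon\in(0,1)$, depending only on $d$, such that for all integers $n,k$ with $1\le k\le\varepsilon n$*

$$
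\sum_{\varepsilon n<t\le n}\Pr(A_{t,k})\asymp (n/k)^H .
$$

The values of these records are spread over a range of order $n^H$. One of them should thus lie within $s$ of the threshold with probability of order $s/k^H$. The first theorem shows that no estimator avoids this risk.

**Theorem 3.2 (Lower bound).** *Under assumptions 1 and 2 there is a $c>0$, depending only on $d$, such that for every $a>0$, every integer $k$ with $h\le k\le c\,a^{1/H}$, and every estimator $\hat\tau$*

$$
\Pr(|\hat\tau-\tau_a|>k)\ge c\,(h/k)^{d-1/2}.
$$

The proof is given in appendix B. It starts from paths with a lasting record just below $a$. A bump of width about $h$ and height proportional to $s$ is added to the signal and subtracted from the noise. This leaves every observation unchanged and costs a bounded likelihood ratio, but moves the crossing by more than $2k$ days.

**Theorem 3.3 (Attainment by the fractional filter).** *Under assumptions 1 and 2 there is a $C$, depending only on $d$, such that for all $a>0$, $k\ge1$ and $\ell\ge0$*

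$$
\Pr(|\hat\tau_a^\ell-\tau_a|>k)\le C\left\{(h/k)^{d-1/2}+s/a\right\}.
$$

*The same bound holds for $\bar\tau_a$.*

The proof, also in appendix B, attributes each large error to a record of a slightly shifted path. It then shows that the filter errors that matter near this record are still of order $s$, although the record is a rare event.

For $k\le a^{1/H}$ the term $s/a$ is at most $(h/k)^H$. The two theorems therefore give

$$
\inf_{\hat\tau}\Pr(|\hat\tau-\tau_a|>k)\;\asymp\;\Pr(|\hat\tau_a^0-\tau_a|>k)\;\asymp\;\left(\frac{\sigma_u}{\sigma_\eta}\right)^{1-\frac1{2d}}k^{-(d-1/2)},\qquad h\le k\le c\,a^{1/H}. \tag{4}
$$

The estimator on the left may be tailored to $k$ and may use all future data. The rule $\hat\tau_a^0$ does neither.

**Corollary 3.4 (Moments of the dating error).** *Under assumptions 1 and 2, for $a\ge Cs$,*

$$
\inf_{\hat\tau}\mathrm E\min\{|\hat\tau-\tau_a|,a^{1/H}\}\asymp s\,a^{\frac{3-2d}{2d-1}},\qquad \inf_{\hat\tau}\mathrm E|\hat\tau-\tau_a|^{d-1/2}\gtrsim s\log(a/s).
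$$

*The first order is attained by $\hat\tau_a^\ell$.*

For fixed parameters and $a\to\infty$, the dating error of the filter is thus bounded in probability, while all moments of order at least $d-1/2$ diverge for every estimator. Theorem 3.2 with $k=h$ also keeps the probability of a wrong date away from zero. The next theorem shows that this last obstruction ends exactly at $d=3/2$.

**Theorem 3.5 (Exact dating).** *Under assumption 1, for fixed $d\ge3/2$, $\sigma>0$ and $\ell\ge0$,*

$$
\Pr(\hat\tau_a^\ell=\tau_a)\to1\qquad\text{as }a\to\infty .
$$

For $d>3/2$, the path is unlikely to be within a filter error of the threshold on any day up to the crossing. For $d=3/2$ such days do occur, and the proof shows that they are unlikely to occur at or before the first crossing.

## 4 Implications for monitoring

Table 1 evaluates the bandwidth and the tail exponent at the point estimates of Hartl (2021, table A.1).

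| | Canada | Germany | Italy | United States |
|---|---|---|---|---|
| $d$ | 1.22 | 1.27 | 1.43 | 1.25 |
| $\sigma_u/\sigma_\eta$ | 3.9 | 8.6 | 4.5 | 2.6 |
| Bandwidth $h$ (days) | 4 | 6 | 3 | 3 |
| Tail exponent $d-1/2$ | 0.72 | 0.77 | 0.93 | 0.75 |

*Table 1: The quantities in (4) at the published point estimates.*

All four estimates satisfy assumption 2. The bandwidths amount to a few days, which fits the reported agreement between real-time and full-sample dates. All tail exponents are below one, so that rare, large errors dominate the mean error for distant thresholds. The full-sample date is subject to the same lower bound, and agreement with it does not rule out such errors.

By (4), a more elaborate filter or a longer reporting lag can reduce the probability of a large error only by a constant factor. Better data do change its order. At $d=1.25$, it is proportional to $\sigma_u^{0.6}$ up to constants.

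These statements concern orders of magnitude, and the constants have not been evaluated. The reported standard errors of $d$, between 0.12 and 0.33, do not exclude $d\ge3/2$. Moreover, the empirical rule uses estimated parameters and starts after the first wave, whereas (3) uses known parameters and starts at $t=1$.

## 5 Conclusion

In the Gaussian fractional unobserved components model with $1/2<d<3/2$ and $\sigma_u\ge\sigma_\eta$, the best attainable dating error has tail exponent $d-1/2$ over the range in (4). With known parameters, the fractional filter attains this tail in real time and with the optimal dependence on the noise level. For $d\ge3/2$ it dates the crossing of a distant threshold exactly, with probability tending to one. The sharp constant in (4) and the effect of estimating the parameters on the upper bound remain open.

## A Auxiliary results

Assumptions 1 and 2 hold throughout this appendix. Let $\omega=(\eta_t,u_t/\sigma)_{t\ge1}$, which is a standard Gaussian sequence. A *linear functional* is a variable $V=\langle v,\omega\rangle$ with $v\in\ell^2$. Write $\Pr_A$ and $\mathrm E_A$ for conditioning on an event $A$, and fix $\zeta=\min(H,1-H)/2$. Four standard results are used.

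**(i) Cameron–Martin formula.** For $v\in\ell^2$ and $f\ge0$,
$$\mathrm Ef(\omega+v)=\mathrm E\big[f(\omega)e^{\langle v,\omega\rangle-\|v\|^2/2}\big].$$

**(ii) Log-concavity** (Prékopa, 1973). For a Gaussian vector $Z$, the map $z\mapsto\Pr(Z\ge z)$ is log-concave.

**(iii) Concentration.** A finite-dimensional standard Gaussian law conditioned on a convex set $A$ of positive probability is a 1-Lipschitz image of the unconditioned law (Caffarelli, 2000). Hence $\mathrm E_Ae^{\lambda(F-\mathrm E_AF)}\le e^{\lambda^2/2}$ for 1-Lipschitz $F$ and real $\lambda$. Each application below involves finitely many linear functionals.

In particular, let linear functionals $V_j$ be indexed by an interval of at most $p$ integers, with $\mathrm{sd}(V_j)\le\varrho$ and $\mathrm{sd}(V_i-V_j)\le\varrho(|i-j|/p)^\zeta$. Dudley's inequality (Vershynin, 2018, section 8.1) gives

$$
\Pr\nolimits_A\big(\max_j|V_j-\mathrm E_AV_j|>z\big)\lesssim e^{-cz^2/\varrho^2},\qquad z\ge0. \tag{A.1}
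$$

**(iv) Truncation.** For a sequence $v$ on $\mathbb Z$ with Fourier transform $\hat v$, let
$$\|v\|_{\pm\zeta}^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat v(\lambda)|^2|\lambda|^{\pm2\zeta}\,d\lambda .$$
As $2\zeta<1$, these are $A_2$ weights, for which the Riesz projection is bounded (Hunt, Muckenhoupt and Wheeden, 1973). Restricting $v$ to a half-line is therefore bounded in both norms, uniformly in the half-line.

Let $V$ be a linear functional whose coefficients on $\eta$ form the sequence $v$, extended by zero to $\mathbb Z$. Its size at time scale $p$ is measured by the seminorm

$$
[V]_p=\max\{p^{\zeta}\|v\|_{\zeta},\;p^{-\zeta}\|v\|_{-\zeta}\}.
$$

Clearly $[V]_q\le\max(p/q,q/p)^\zeta[V]_p$. If $V'$ depends on $\eta$ only, the Cauchy–Schwarz inequality gives

$$
|\mathrm{Cov}(V,V')|\le[V]_p[V']_q\min(p/q,q/p)^\zeta . \tag{A.2}
$$

Consequently, if the $V_l$ depend on $\eta$ only and $[V_l]_{2^l}\lesssim1$, then

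$$
\mathrm{Var}\Big(\sum_l\alpha_lV_l\Big)\lesssim\sum_l\alpha_l^2. \tag{A.3}
$$

For integers $i\ge0$ and $p\ge1$, define the ramp $\rho_{i,p}(j)=\min\{1,(j-i)_+/p\}$. For a finite linear combination $\varphi$ of ramps, let $W_\varphi=\sum_{j\ge1}(\Delta_+^d\varphi)_j\eta_j$. Adding $\Delta_+^d\varphi$ to $\eta$ adds $\varphi$ to $x$, and $\mathrm{Cov}(W_\varphi,x_j)=\varphi(j)$.

**Lemma A.1 (Increments and ramps).** *For all $i\ge0$ and $p\ge1$, $[x_{i+p}-x_i]_p\lesssim p^H$ and $[W_{\rho_{i,p}}]_p\lesssim p^{-H}$.*

*Proof.* The coefficients of $x_{i+p}-x_i$ are the restriction to $m\ge1$ of $(b_{i+p-m}-b_{i-m})_{m\in\mathbb Z}$. The transform of this sequence has modulus
$$|1-e^{\mathrm ip\lambda}|\,|1-e^{\mathrm i\lambda}|^{-d}\lesssim|\lambda|^{-d}\min(1,p|\lambda|).$$
The transform of $\Delta_+^d\rho_{i,p}$ has modulus $\lesssim|\lambda|^{d-1}\min\{1,(p|\lambda|)^{-1}\}$. Square these bounds, multiply by $|\lambda|^{\pm2\zeta}$, and change the variable to $p\lambda$. The resulting integrals over $\mathbb R$ converge because $\zeta<H$ and $\zeta<1-H$. Together with (iv), this gives the claims. ∎

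Since $\mathrm{Cov}(W_{\rho_{0,n}},x_n)=1$, lemma A.1 implies $\mathrm{sd}(x_n)\asymp n^H$. With (A.1),

$$
\mathrm E\max_{0\le j\le n}x_j\asymp n^H,\qquad \mathrm E\max_{0\le j\le n}|x_j|\lesssim n^H. \tag{A.4}
$$

Splitting $\omega$ into the standard normal variable $\xi=W_\varphi/\mathrm{sd}(W_\varphi)$ and its independent orthogonal complement $\omega^\perp$ gives

$$
x_j=x_j^\perp+\xi\,\varphi(j)/\mathrm{sd}(W_\varphi), \tag{A.5}
$$

where $x^\perp$ depends only on $\omega^\perp$.

For $0\le t_0\le t\le t_1$, define $Z_j=x_t-x_j$ and

$$
A(t_0,t,t_1)=\{Z_j\ge0,\ t_0\le j\le t_1\},\qquad D_p=\min\{Z_j:t_0\le j\le t_1,\ |j-t|\ge p\},
$$

with $\min\emptyset=\infty$. This event is convex in $\omega$. The bounds in the next lemma do not depend on its probability.

**Lemma A.2 (Conditioning on the date of the maximum).** *Let $A=A(t_0,t,t_1)$ and let $p\ge1$ be an integer.*

*(a) Every linear functional satisfies $|\mathrm E_AV|\lesssim[V]_p$.*

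*(b) For $z>0$, $\Pr_A(D_p<z)\lesssim z/p^H$. In particular, $\mathrm E_AD_p\gtrsim p^H$.*

*Proof.* The case $t_0=t_1$ is trivial. Otherwise let $J=\{t_0,\dots,t_1\}\setminus\{t\}$. The vector $Z=(Z_j)_{j\in J}$ is nondegenerate, so $G(z)=\Pr(Z\ge z)$ is smooth and positive. Put $\nu=-\nabla\log G(0)\ge0$. For a linear functional $V$ and $g_j=\mathrm{Cov}(V,Z_j)$, (i) gives

$$
G(\lambda g)/G(0)=\mathrm E_A\exp\{-\lambda V-\lambda^2\mathrm{Var}(V)/2\}. \tag{A.6}
$$

Differentiating at $\lambda=0$ yields

$$
\mathrm E_AV=\mathrm{Cov}(V,U),\qquad U=\sum_{j\in J}\nu_jZ_j. \tag{A.7}
$$

For $l\ge0$ define

$$
J_l=\{j\in J:2^l\le|j-t|<2^{l+1}\},\qquad U_l=\sum_{j\in J_l}\nu_jZ_j,\qquad F_l=2^{lH}\sum_{j\in J_l}\nu_j .
$$

Only finitely many $F_l$ are nonzero, and $[U_l]_{2^l}\lesssim F_l$ by lemma A.1. The main task is to show that $\sup_lF_l\lesssim1$.

*Step 1: a bound that is linear in $F_l$.* Let $m_j=\mathrm E_AZ_j$. By (A.1) there is a constant $K$ such that, with $\Pr_A$-probability at least $1/2$, $Z_j\ge m_j-K2^{lH}$ for all $j\in J_l$. Set $z_j=(m_j-K2^{lH})_+$ on $J_l$ and $z_j=0$ elsewhere. By (ii),
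$$\tfrac12\le G(z)/G(0)\le e^{-\langle\nu,z\rangle}.$$
Hence $\langle\nu,z\rangle\le1$, and (A.7) gives

$$
\mathrm{Cov}(U_l,U)=\sum_{j\in J_l}\nu_jm_j\le KF_l+1. \tag{A.8}
$$

*Step 2: a quadratic bound from below.* Let $\varphi_p=\rho_{t-p,p}-\rho_{t,p}$ if $p\le t$, and $\varphi_p=-\rho_{t,p}$ otherwise. In both cases, for all $j\in J$,

$$
\mathrm{Cov}(W_{\varphi_p},Z_j)=\varphi_p(t)-\varphi_p(j)\ge\mathbf 1\{|j-t|\ge p\}. \tag{A.9}
$$

Thus $V_l=2^{lH}W_{\varphi_{2^l}}$ satisfies $[V_l]_{2^l}\lesssim1$, $\mathrm{Cov}(V_l,U_l)\ge F_l$, and $\mathrm{Cov}(V_l,U_{l'})\ge0$ for all $l'$. Fix $l_0$ and $\delta\in(0,\zeta)$, and put

$$
\chi_l=2^{-\delta|l-l_0|},\qquad \tilde U=\sum_l\chi_lU_l,\qquad Q=\sum_l\chi_l^2F_l^2 .
$$

The variable $\sum_l\chi_lF_lV_l$ has covariance at least $Q$ with $\tilde U$. Its variance is $\lesssim Q$ by (A.3). Therefore

$$
\mathrm{Var}(\tilde U)\ge c_1Q, \tag{A.10}
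$$

where $c_1>0$ does not depend on $\delta$.

*Step 3: comparison.* The following identity is the algebra behind the IMS localization formula (Cycon et al., 1987, chapter 3):

$$
\mathrm{Var}(\tilde U)=\sum_l\chi_l^2\,\mathrm{Cov}(U_l,U)-\frac12\sum_{l,l'}(\chi_l-\chi_{l'})^2\,\mathrm{Cov}(U_l,U_{l'}).
$$

By (A.8) and Cauchy–Schwarz, the first sum is at most $C_\delta(\sqrt Q+1)$. Since $(\chi_l-\chi_{l'})^2\le\chi_l\chi_{l'}(2^{\delta|l-l'|}-1)$, (A.2) bounds the absolute value of the second sum by

$$
CQ\sum_{i\in\mathbb Z}(2^{\delta|i|}-1)2^{-\zeta|i|}.
$$

Choose $\delta$, depending only on $d$, so that this is at most $c_1Q$. Then (A.10) gives $c_1Q/2\le C_\delta(\sqrt Q+1)$. It follows that $F_{l_0}^2\le Q\lesssim1$, uniformly in $l_0$.

Part (a) now follows from (A.7) and (A.2), as

$$
|\mathrm E_AV|\lesssim[V]_p\sum_lF_l\min(p2^{-l},2^l/p)^\zeta\lesssim[V]_p .
$$

For (b), apply (A.6) with $V=W_{\varphi_p}$ and $\lambda=z$. By (A.9), Jensen's inequality and (a),
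$$\Pr\nolimits_A(D_p\ge z)\ge\exp(-Cz/p^H-Cz^2/p^{2H}).$$
This proves the claim for $z\le p^H$, and it is trivial for larger $z$. ∎

To apply lemma A.2 to the fractional filter, its error must be shown to have size $s$ at time scale $h$.

**Lemma A.3 (Filter errors).** *Let $e_r=x_{r|r+\ell}-x_r$ for all $r\ge1$, or let $e_r=\bar x_r-x_r$ for all $r\ge1$. Uniformly in $r$ and $\ell$,*

$$
\mathrm{sd}(e_r)\lesssim s,\qquad [e_r]_h\lesssim s,\qquad \mathrm{sd}(e_{r+p}-e_r)\lesssim s\,(p/h)^\zeta\quad\text{for }1\le p\le h .
$$

*Proof.* The error $\bar e_r=\bar x_r-x_r$ is an average of increments of $x$ over fewer than $h$ days, plus noise of variance at most $\sigma^2/h\le s^2$. An increment over $p\le h$ days has $[\,\cdot\,]_h\lesssim p^H(h/p)^\zeta\le s$. Furthermore, $\mathrm{sd}(\bar e_{r+p}-\bar e_r)\lesssim p^H+\sigma\sqrt p/h$. This proves the lemma for $\bar e_r$.

Now let $n=r+\ell$ and $x_{r|n}=\sum_{j\le n}w_jy_j$. Conditional means minimize the mean squared error, so $\mathrm{sd}(e_r)\le\mathrm{sd}(\bar e_r)\lesssim s$. Let $f$ hold the coefficients of $e_r$ on $\eta$, which vanish outside $[1,n]$. Then $\|f\|^2+\sigma^2\|w\|^2\lesssim s^2$. Orthogonality of $e_r$ and $y_j$ reads $(\Delta_+^{-d}f)_j=-\sigma^2w_j$ for $1\le j\le n$. Hence

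$$
\|f\|\lesssim s,\qquad\|w\|\lesssim s/\sigma,\qquad \sum_{j=1}^n(\Delta_+^{-d}f)_j^2\lesssim\sigma^2s^2. \tag{A.11}
$$

The two norms in $[e_r]_h$ are bounded by duality against finitely supported sequences $v$. Let $L$ be the lag operator and $\psi(z)=1+h(1-z)$, so that $|\psi(e^{\mathrm i\lambda})|^2\asymp1+h^2\lambda^2$.

For $\|f\|_{-\zeta}$, (iv) allows one to assume that $v$ vanishes after $n$. Put $v'=\psi(L^{-1})^{-2}v$ and $q=(1-L^{-1})^dv'$. Both vanish after $n$, and $v'_m=\sum_{j=m}^nb_{j-m}q_j$. Therefore

$$
\langle f,v\rangle=\langle f,v-v'\rangle+\sum_{j=1}^n(\Delta_+^{-d}f)_j\,q_j .
$$

On the unit circle, $|1-\psi^{-2}|\lesssim(h|\lambda|)^\zeta$ and $|\lambda|^d|\psi|^{-2}\lesssim h^{-d}(h|\lambda|)^\zeta$. By (A.11) and $\sigma\le h^d$, one has $|\langle f,v\rangle|\lesssim sh^\zeta\|v\|_\zeta$. Thus $\|f\|_{-\zeta}\lesssim sh^\zeta$.

For $\|f\|_\zeta$, let $\bar f$ and $\bar w$ be the corresponding sequences for $\bar e_r$, and assume by (iv) that $v$ vanishes before time 1. Put $v'=h^2(1-L)^2\psi(L)^{-2}v$. Since $(f-\bar f)_m=\sum_j(w-\bar w)_jb_{j-m}$ for $m\ge1$,

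$$
\langle f-\bar f,v\rangle=\langle f-\bar f,v-v'\rangle+\langle w-\bar w,\Delta_+^{-d}v'\rangle .
$$

The multiplier that maps $v$ to $v-v'$ is $\lesssim\min\{1,(h|\lambda|)^{-1}\}\le(h|\lambda|)^{-\zeta}$. The one that maps $v$ to $\Delta_+^{-d}v'$ is $\lesssim|\lambda|^{-d}\min(1,h^2\lambda^2)\le h^d(h|\lambda|)^{-\zeta}$. As $\|f-\bar f\|\lesssim s$ and $\|w-\bar w\|\lesssim s/\sigma\lesssim sh^{-d}$, it follows that $\|f-\bar f\|_\zeta\lesssim sh^{-\zeta}$. Together with the bound for $\bar f$, this gives $[e_r]_h\lesssim s$.

Finally, $e_{r+p}-e_r$ is the sum of two terms. The first is the error in estimating $x_{r+p}-x_r$ from $y_1,\dots,y_{n+p}$, with standard deviation $\lesssim p^H$. The second is the revision $x_{r|n+p}-x_{r|n}$, which consists of $p$ orthogonal updates. The update at time $j>n$ has variance

$$
\frac{\mathrm{Cov}(x_r-x_{r|j-1},\,x_j-x_{j|j-1})^2}{\mathrm{Var}(x_j-x_{j|j-1})+\sigma^2}\lesssim\frac{s^4}{\sigma^2}\lesssim\frac{s^2}{h},
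$$

where $\mathrm{Var}(x_j-x_{j|j-1})\le\mathrm{Var}(x_j-\bar x_{j-1})\lesssim s^2$ and (2) were used. Hence $\mathrm{sd}(e_{r+p}-e_r)\lesssim p^H+s\sqrt{p/h}\lesssim s(p/h)^\zeta$. ∎

**Lemma A.4 (Errors near the maximum and earlier crossings).** *Let $T\ge4$ be a power of two, let $A=A(T/2,t,t_1)$, and let $e_r$ be as in lemma A.3.*

*(a) The nonnegative variable $Y=\max_{T/2\le r\le t_1}(8|e_r|-Z_r)$ satisfies $\mathrm E_Ae^{\lambda Y/s}\lesssim e^{C\lambda^2}$ for all $\lambda\ge0$.*

*(b) For $a\ge1$, $\Pr_A(\tau_a>T/4)\lesssim\min(1,a/T^H)^c$.*

Taking $t=t_1=T/2$ in (b) and letting $T\to\infty$ shows that $\tau_a$ is almost surely finite.

*Proof.* (a) Lemmas A.2 and A.3 give $|\mathrm E_Ae_r|\lesssim s$. By (A.1) and a union bound over intervals of length $h$,

$$
\Pr\nolimits_A\Big(\max_{|r-t|<2^lh}8|e_r|>z\Big)\lesssim2^le^{-cz^2/s^2}.
$$

Let $z_l=s2^{lH/2}$, and suppose that $8|e_r|>Z_r$ for some $r\in[T/2,t_1]$ with $2^lh\le|r-t|<2^{l+1}h$. Then either $D_{2^lh}<z_l$ or $8|e_r|>z_l$. By lemma A.2(b), this has conditional probability $\lesssim2^{-lH/2}+2^l\exp(-c2^{lH})\lesssim2^{-lH/2}$. For every integer $i\ge0$, therefore,

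$$
\Pr\nolimits_A(Y>z)\lesssim2^ie^{-cz^2/s^2}+2^{-iH/2}.
$$

The choice $i=\lfloor cz^2/(2s^2)\rfloor$ gives a Gaussian tail for $Y/s$, which implies (a).

(b) Let $q$ range over the powers of two in $[a^{1/H},T/4]$. Their number is $m\ge\log_2(T/a^{1/H})-3$, and the claim is trivial if $m=0$.

Apply (A.5) with $\varphi=\rho_{0,q}-\rho_{q,q}$. As $\varphi$ vanishes from $T/2$ on, $A$ depends only on $\omega^\perp$. Under $\Pr_A$, the variable $x_q/q^H$ is thus the sum of a centered normal variable with standard deviation $\gtrsim1$ and an independent variable. The mean of the latter is bounded by lemma A.2(a). Jensen's inequality gives $\mathrm E_A(x_q/q^H-1)_+\ge c$.

Hence $F=\sum_q(x_q/q^H-1)_+$ has $\mathrm E_AF\ge cm$. It is the maximum, over subsets of the $q$, of the affine functions $\sum(x_q/q^H-1)$. By (A.3), its Lipschitz constant is $\lesssim\sqrt m$. Since $F=0$ on $\{\tau_a>T/4\}$, (iii) bounds the conditional probability of that event by $e^{-cm}$. ∎

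## B Proofs

**Proof of Lemma 3.1.** Let $M_n=\max_{0\le j\le n}x_j$ and $\Lambda_n(j)=\sum_{t=1}^n\Pr(A_{t,j})$. Note that $\Lambda_n(j)$ is nonincreasing in $j$.

Ties have probability zero, so any two dates $t$ for which $A_{t,j}$ occurs are more than $j$ apart. At most one of them is $\le j$, and

$$
\sum_{j<t\le n}\mathbf 1_{A_{t,j}}(x_t-M_{t-j-1})\le M_n .
$$

By lemma A.2(b), the conditional mean of $x_t-M_{t-j-1}$ given $A_{t,j}$ is $\gtrsim(j+1)^H$. With (A.4), this gives

$$
\Lambda_n(j)\lesssim\{n/(j+1)\}^H,\qquad0\le j\le n, \tag{B.1}
$$

which contains the upper bound.

For the lower bound, let $k\le K\le n$ and observe that

$$
KM_n\le\sum_{N=n+1}^{n+K}M_N=\sum_{N=1}^{n+K}\big(M_N-M_{(N-K)_+}\big).
$$

A term of the last sum vanishes unless $A_{t,N-t}$ occurs for some $t\in((N-K)_+,N]$. It is then at most $x_t-x_{(N-K)_+}$, whose conditional mean is $\lesssim K^H$ by lemma A.2(a). Taking expectations and using (A.4) and (B.1),

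$$
K^{1-H}n^H\lesssim\sum_{j=0}^{K-1}\Lambda_{2n}(j)\le Ck^{1-H}n^H+K\Lambda_{2n}(k).
$$

Since $H<1$, taking $K$ to be a sufficiently large fixed multiple of $k$ gives $\Lambda_{2n}(k)\gtrsim(n/k)^H$. Thus $\Lambda_n(k)\gtrsim(n/k)^H$ whenever $k\le cn$. For $k\le\varepsilon n$, the dates $t\le\varepsilon n$ contribute $\lesssim(\varepsilon n/k)^H$ by (B.1). They can be dropped if $\varepsilon$ is small enough. ∎

**Proof of Theorem 3.2.** Take $\varepsilon$ from lemma 3.1, and let $n\ge2k/\varepsilon$ be an integer to be fixed below. All dates $t$ in this proof satisfy $\varepsilon n<t\le n$.

*Step 1: a shift that leaves the data unchanged.* Define $i=i(t)\ge1$ by $ih<t\le(i+1)h$, and let $\varphi=\rho_{(i-1)h,h}-\rho_{(i+1)h,h}$. Then $\varphi(t)=1$, $\varphi$ vanishes up to time $(i-1)h$, and $\|\varphi\|^2\le3h$. For $\delta\in(0,1]$ put

$$
v_t=\delta s\,(\Delta_+^d\varphi,\;-\varphi/\sigma).
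$$

Replacing $\omega$ by $\omega+v_t$ adds $\delta s\varphi$ to $x$ and subtracts it from $u$, so the sequence $y$ is unchanged. By lemma A.1 and (2), $\|v_t\|\lesssim1$ and $[\langle v_t,\omega\rangle]_h\lesssim1$.

*Step 2: near misses.* Let $g=\rho_{0,\lfloor\varepsilon n\rfloor}$, and let $D_{2k}$ refer to $A_{t,2k}=A(0,t,t+2k)$. By lemma A.2, (iii) and $s\le k^H$, there are constants $\delta$ and $C_1$, depending only on $d$, such that

$$
G_t=A_{t,2k}\cap\{D_{2k}\ge\delta s,\ \ x_t\le C_1n^H,\ \ \langle v_t,\omega\rangle\le C_1,\ \ W_g\le C_1n^{-H}\}
$$

has probability at least $\Pr(A_{t,2k})/2$. Now fix $n=\lfloor(a/(2C_1))^{1/H}\rfloor$. If the constant $c$ in the theorem is small enough, then $2k\le\varepsilon n$, $n^H\asymp a$ and $s\le a/2$. Define

$$
S_t=A_{t,2k}\cap\{D_{2k}\ge\delta s,\ \ a-\delta s\le x_t<a,\ \ \langle v_t,\omega\rangle\le C_2\}.
$$

For $z\in[0,a]$, consider adding $z\Delta_+^dg$ to $\eta$. This shift has norm $\lesssim1$ and raises $x_t$ by $z$. It decreases no $Z_j$, because $g\le1=g(t)$. For a suitable constant $C_2$, it therefore maps $G_t\cap\{a-\delta s\le x_t+z<a\}$ into $S_t$. As $zW_g\lesssim1$ on $G_t$, (i) gives

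$$
\Pr(S_t)\gtrsim\Pr(G_t\cap\{a-\delta s\le x_t+z<a\}).
$$

On $G_t$ one has $0\le x_t\le a/2$. Averaging over $z\in[0,a]$ thus yields $\Pr(S_t)\gtrsim(s/a)\Pr(G_t)$. By lemma 3.1,

$$
\sum_t\Pr(S_t)\gtrsim\frac sa\Big(\frac nk\Big)^H\gtrsim\frac s{k^H}. \tag{B.2}
$$

The events $S_t$ are almost surely disjoint. Indeed, if $S_{t'}$ and $S_t$ occur with $t'<t$, then $t-t'>2k$ and $x_t-x_{t'}<\delta s$, which contradicts $D_{2k}\ge\delta s$.

*Step 3: two dates for the same data.* For $\omega\in S_t$,

$$
\tau_a(\omega)>t+2k,\qquad t-2h<\tau_a(\omega+v_t)\le t. \tag{B.3}
$$

The estimator takes the same value at $\omega$ and at $\omega+v_t$. At least one of the two therefore belongs to $\mathcal E=\{|\hat\tau-\tau_a|>k\}$. By (i) and the bound on $\langle v_t,\omega\rangle$ in $S_t$,

$$
\Pr(S_t)\le\Pr(S_t\cap\mathcal E)+\Pr(\omega\in S_t,\ \omega+v_t\in\mathcal E)\le\Pr(S_t\cap\mathcal E)+C\Pr\big((S_t+v_t)\cap\mathcal E\big).
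$$

Almost every $\omega$ lies in at most three of the sets $S_t+v_t$. To see this, note that (B.3) confines $t$ to $[\tau_a(\omega),\tau_a(\omega)+2h)$, which allows at most three values of $i(t)$. Each value determines $v_t$, and disjointness of the $S_t$ then determines $t$. Summing over $t$ gives $\sum_t\Pr(S_t)\le(1+3C)\Pr(\mathcal E)$, and (B.2) completes the proof. ∎

**Proof of Theorem 3.3.** Let $\hat x_r=x_r+e_r$ be either estimate in lemma A.3, and let $\hat\tau$ be the first date on which it reaches $a$. A large constant $C_0$ is fixed in step 3. The constants in steps 2 and 3 do not depend on it. It suffices to treat $a\ge s$ and powers of two $k\ge C_0h$, since the other cases follow by enlarging $C$.

*Step 1: blocks.* Let $T_0$ be the smallest power of two with $T_0\ge8C_0h$. By Markov's inequality, (A.1), (A.4) and lemma A.3,

$$
\Pr\{\min(\tau_a,\hat\tau)\le T_0\}\le a^{-1}\,\mathrm E\max_{r\le T_0}(|x_r|+|e_r|)\lesssim s/a. \tag{B.4}
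$$

For each power of two $T\ge T_0$, divide $(T,2T]$ into blocks $I=(N-p,N]$ of length $p=\min(k,T/8)\ge C_0h$. Write $m_I=\max_Ix_r$ and $\hat m_I=\max_I\hat x_r$.

Suppose that $|\hat\tau-\tau_a|>k$ and $\min(\tau_a,\hat\tau)\in I$. Then $\tau_a>N-p$, and exactly one of $m_I$ and $\hat m_I$ is $\ge a$. Let $R$ be the smallest of $s,2s,4s,\dots$ with $|m_I-\hat m_I|\le R$, and denote the event just described by $\mathcal E(I,R)$. On this event, $|m_I-a|\le R$. If $R>s$, there is also an $r\in I$ with

$$
|e_r|\ge R/2+(m_I-x_r). \tag{B.5}
$$

Such an $r$ is the maximizer of $\hat x$ on $I$ if $\hat m_I>m_I$, and the maximizer of $x$ otherwise.

*Step 2: shift to a record.* Let $\varphi=\rho_{N-2p,p}$. Add $R\Delta_+^d\varphi$ to $\eta$, and mark the shifted variables by a tilde. On $\mathcal E(I,R)$, the maximum of $\tilde x$ on $I$ is $m_I+R\ge a$, whereas $\tilde x_j=x_j<a$ for $j\le N-2p$. The maximizer $t$ of $\tilde x$ on $[T/2,N]$ therefore lies in $(N-2p,N]$, and

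$$
a\le\tilde x_t\le\max(a,m_I)+R\le\min(a,m_I)+2R .
$$

If $R>s$, the date $r$ in (B.5) satisfies $\tilde Z_r\le R+m_I-x_r$, so that $|e_r|\ge\max(R,\tilde Z_r)/2$. For large $C_0$,

$$
|\tilde e_r-e_r|=R\,|\mathrm{Cov}(e_r,W_\varphi)|\le CRs/p^H\le R/4 .
$$

Hence $|\tilde e_r|\ge\max(R,\tilde Z_r)/4$, and $8|\tilde e_r|-\tilde Z_r\ge R$.

Write $A_t=A(T/2,t,N)$ and $B=\{\tau_a>T/4\}$, and take $Y$ from lemma A.4. By (i),

$$
\Pr\{\mathcal E(I,R)\}\le\sum_{N-2p<t\le N}\Pr(A_t)\,\Gamma_t, \tag{B.6}
$$

where

$$
\Gamma_t=\mathrm E_{A_t}\big[\mathbf 1_B\,\mathbf 1\{a\le x_t\le a+2R\}\,\mathbf 1\{Y\ge R\text{ or }R=s\}\,e^{RW_\varphi}\big].
$$

*Step 3: the contribution of one record.* Let $\lambda=\delta R/s$ with $\delta\in(0,1]$, and define

$$
\Psi=RW_\varphi+\lambda Y/s+x_t/T^H,\qquad K=R/p^H+\lambda+1 .
$$

Bounding the indicators by exponentials gives

$$
\Gamma_t\lesssim e^{-\lambda R/s-a/T^H}\,\mathrm E_{A_t}\big[\mathbf 1_B\,\mathbf 1\{a\le x_t\le a+2R\}\,e^\Psi\big].
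$$

Apply (A.5) with the ramp $\rho_{T/4,T/4}$, which is zero up to $T/4$ and one from $T/2$ on. The events $A_t$ and $B$ and the variables $Z_r$, $r\ge T/2$, depend only on $\omega^\perp$. Moreover, $x_t=x_t^\perp+\kappa\xi$ with $\kappa\asymp T^H$. Here the lower bound on $\kappa$ comes from lemma A.1, and the upper bound from $\kappa\le\mathrm{sd}(x_t)$.

For fixed $\omega^\perp$, the restriction on $x_t$ confines $\xi$ to an interval of length $2R/\kappa$, and $\Psi$ is $CK$-Lipschitz in $\xi$. Let $\Psi_0$ be its value at $\xi=0$. Then

$$
\mathrm E\big[\mathbf 1\{a\le x_t\le a+2R\}e^\Psi\mid\omega^\perp\big]\le\frac{2R}\kappa\,e^{\Psi_0}\sup_ze^{CK|z|-z^2/2}\lesssim\frac R{T^H}\,e^{CK^2}\,\mathrm E[e^\Psi\mid\omega^\perp].
$$

The last step uses $\mathrm E[e^\Psi\mid\omega^\perp]\ge e^{\Psi_0-CK}$, which follows from Jensen's inequality.

Hölder's inequality, (iii), lemma A.2(a) and lemma A.4(a) give $\mathrm E_{A_t}e^{2\Psi}\lesssim e^{CK^2}$. By Cauchy–Schwarz and lemma A.4(b), therefore,

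$$
\Gamma_t\lesssim\frac R{T^H}\,e^{CK^2-\delta R^2/s^2}\,\vartheta(a/T^H),\qquad\vartheta(z)=e^{-z}\min(1,z)^c .
$$

Now $K^2\le3(C_0^{-2H}+\delta^2)R^2/s^2+3$. Choosing first $\delta$ small and then $C_0$ large yields

$$
\Gamma_t\lesssim\frac R{T^H}\,e^{-cR^2/s^2}\,\vartheta(a/T^H). \tag{B.7}
$$

*Step 4: summation.* Let $M'_j=\max_{T/2\le i\le j}x_i$, and note that $N-3p\ge T/2$. On $A_t$ with $t>N-2p$, one has $M'_N-M'_{N-3p}\ge D_p$. Lemma A.2(b) gives

$$
p^H\sum_{N-2p<t\le N}\Pr(A_t)\lesssim\mathrm E(M'_N-M'_{N-3p}).
$$

Summed over the blocks in $(T,2T]$, the right-hand side is at most $3\mathrm E(M'_{2T}-x_{T/2})\lesssim T^H$. Combining this with (B.6) and (B.7) and summing over $R$,

$$
\sum_{I\subset(T,2T]}\sum_R\Pr\{\mathcal E(I,R)\}\lesssim\frac s{p^H}\,\vartheta(a/T^H)\lesssim\Big(\frac s{k^H}+\frac sa\cdot\frac a{T^H}\Big)\vartheta(a/T^H).
$$

Along the geometric sequence $z=a/T^H$, the sums of $\vartheta(z)$ and of $z\vartheta(z)$ are bounded uniformly in $a$. Adding (B.4) gives the bound $C(s/k^H+s/a)$. ∎

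**Proof of Corollary 3.4.** Let $X=|\hat\tau-\tau_a|$. For $k=\lfloor ca^{1/H}\rfloor$, theorem 3.2 gives $\mathrm E\min(X,a^{1/H})\ge k\Pr(X>k)\gtrsim sa^{(1-H)/H}$. Summing the bound of theorem 3.3 over $k\le a^{1/H}$ gives the same order for the filter. Finally, $\mathrm EX^H\gtrsim\sum_{l\ge0}2^{lH}\Pr(X>2^l)$, and each term with $h\le2^l\le ca^{1/H}$ is $\gtrsim s$. ∎

**Proof of Theorem 3.5.** Now $H\ge1$ and $b_i\asymp(i+1)^{d-1}$. Appendix A is not used. Let $e_t=x_{t|t+\ell}-x_t$. Comparison with the estimate $y_t$ shows that $\mathrm{Var}(e_t)\le\sigma^2$.

First, $\tau_a/a^{1/H}$ is bounded in probability as $a\to\infty$. To see this, let $n_i=K^in_0$ for an integer $K\ge2$, and split $x_{n_i}$ into the contributions of the shocks up to $n_{i-1}$ and after $n_{i-1}$. The early part has variance $\lesssim n_i^{2H}/K$. The late parts are independent and have standard deviations at least $cn_i^H$. For $n_0=\lceil(a/c)^{1/H}\rceil$, the threshold is reached if a late part exceeds $2cn_i^H$ while the corresponding early part exceeds $-cn_i^H$. With $\Phi$ the standard normal distribution function,
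$$\Pr(\tau_a>n_m)\le\Phi(2)^m+Cm/K,$$
which is small if first $m$ and then $K$ is large.

It therefore suffices to show that $\Pr(\hat\tau_a^\ell\ne\tau_a,\ \tau_a\le Ma^{1/H})\to0$ for each fixed $M$. Considering the earlier of the two dates bounds this probability by

$$
\sum_{t\le Ma^{1/H}}P_t,\qquad P_t=\Pr\big(|x_t-a|\le|e_t|,\ x_j<a\text{ for all }j<t\big). \tag{B.8}
$$

Let $\varsigma_t=\mathrm{sd}(x_t)$ and write $e_t=\kappa_tx_t/\varsigma_t+e'_t$. Here $e'_t$ is independent of $x_t$, and both $|\kappa_t|$ and $\mathrm{sd}(e'_t)$ are at most $\sigma$. If $|x_t-a|\le|e_t|\le a/2$, then $x_t\ge a/2$ and $|x_t-a|\le|e'_t|+2\sigma a/\varsigma_t$. Hence

$$
P_t\le\Pr(|e_t|>a/2)+2\sigma\varsigma_t^{-1}e^{-a^2/(8\varsigma_t^2)}(1+2a/\varsigma_t)\lesssim\sigma/a. \tag{B.9}
$$

For $d>3/2$, the sum in (B.8) is thus $\lesssim\sigma Ma^{1/H-1}\to0$.

Let $d=3/2$, so that $H=1$ and $\varsigma_t\asymp t$. Fix $\delta>0$. By (B.9), the dates $t\le\delta a$ contribute $\lesssim\sigma\delta$ to (B.8).

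For the remaining dates, use $b_i-b_{i-1}=(\pi i)^{-1/2}\{1+O(1/i)\}$. It follows that $(b_i-b_{i-p})/p$ equals $(\pi i)^{-1/2}\{1+O(p/i)\}$ for $i\ge2p$, and is $O(p^{-1/2})$ for $i<2p$. Uniformly in $1\le p<t$, therefore,

$$
\frac{x_t-x_{t-p}}p=\sum_{i=p}^{t-1}\frac{\eta_{t-i}}{\sqrt{\pi i}}+O_{L^2}(1).
$$

The covariance of this variable with $x_t/\varsigma_t$ is $O(1)$.

Fix $m$ and let $p_j=\lfloor t^{1-j/(m+1)}\rfloor$ for $j=1,\dots,m$. As $t\to\infty$, the variables $(x_t-x_{t-p_j})/(p_j\sqrt{\log t})$ converge jointly to the first $m$ partial sums of a Gaussian random walk. Their covariances with $x_t/\varsigma_t$ tend to zero. The convergence thus also holds conditionally on $x_t=z$, uniformly over $\delta a<t\le Ma$ and $|z-a|\le a/2$. In this range, $e_t$ has bounded conditional mean and variance.

The event in $P_t$ implies $x_t-x_{t-p_j}>-|e_t|$ for all $j$. The conditional probability of the latter is at most $q_m+o(1)$, where $q_m$ is the probability that the random walk stays nonnegative for $m$ steps. In addition, $\Pr(|e_t|\ge|z-a|\mid x_t=z)\le C'e^{-|z-a|}$, where $C'$ denotes constants depending on $\delta$ and $\sigma$. By Cauchy–Schwarz and integration over $z$,

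$$
P_t\le\Pr(|e_t|>a/2)+\frac{C'}a\{q_m+o(1)\}^{1/2}.
$$

The first term is exponentially small in $a$. The limit superior of the sum in (B.8) is therefore at most $C\sigma\delta+C'M\sqrt{q_m}$. Since $q_m\to0$, letting $m\to\infty$ and then $\delta\to0$ completes the proof. ∎
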